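# Almost-Sure Global Optimality of exADMM with Sufficiently Large Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure-aware ADMM (exADMM) trains a matrix factorization recommender with a penalty on unequal item exposure. Its existing guarantee assumes bounded iterates and concludes that gradients vanish, so it allows training to end at a saddle point. We prove that, for a step size and an ADMM penalty chosen from the data and the regularization weights, exADMM converges almost surely to a second-order stationary point from its original random initialization. If the embedding dimension exceeds an explicit threshold, which does not depend on the fairness weight, the limit is a global minimizer and the objective gap is asymptotically $O(1/k^2)$. The main difficulty is that the original initialization is supported on a null set of the primal-dual space, where standard saddle-avoidance theorems give no information. We handle this with an invariant cone, using a penalty that grows linearly with the fairness weight. If arbitrarily small noise is also added to the auxiliary and dual variables, one step size and one penalty give the same conclusions for all positive fairness weights. No boundedness of the iterates is assumed.

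## 1 Introduction

A recommender system determines how much attention each item receives. Togashi, Abe, and Saito [19] control this allocation by adding an exposure regularizer, with weight $\lambda_{ex}$, to the objective of implicit alternating least squares (iALS) [9]. Their solver, exADMM, keeps the parallelism of iALS. Varying $\lambda_{ex}$ produces an accuracy-fairness curve, but this curve describes the best tradeoff available to the model only if each run minimizes its nonconvex objective. This paper gives conditions under which it does.

**Related Work.** The closest result is Theorem 3.1 of [19], recalled in Section 2. It follows the usual analysis of nonconvex ADMM [8, 14, 20], which bounds the dual step through the smoothness of the last block. For exADMM this smoothness constant grows with $\lambda_{ex}$. Lin et al. [13] allow a nonsmooth last block in two-block problems, assuming subtransversality and a globally Lipschitz gradient for the smooth term. All of these are first-order guarantees.

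Saddle avoidance has been proved by stable-manifold arguments for first-order methods [11], linearized primal-dual methods [7], and Bregman ADMM [12]. These theorems draw the entire state from a density. In exADMM, the initial auxiliary and dual variables are determined by the embeddings. Its item step also has no proximal term, and its iteration map has singular points.

Rank-deficient second-order points of factored convex problems are known to be globally optimal [3, 10]; see [4] for gradient descent with trace-norm regularization. Sharp rank thresholds in terms of the condition number of the loss appear in [15, 17]. For the exposure objective, that condition number diverges as $\lambda_{ex}$ grows.

We use several established tools. Our merit function is modeled on the exact augmented Lagrangians of Fletcher [6] and Di Pillo and Grippo [5]. Invariant cones come from hyperbolic dynamics [18]. The passage from Łojasiewicz inequalities to convergence and rates follows [1, 2], and related exponents for Hadamard parametrizations are computed in [16].

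**Our Contributions.** We leave the update rules unchanged. Under conditions on the step size and penalty that involve no bounds on the iterates, we prove the following.

- exADMM converges almost surely to a second-order stationary point, including from its original initialization.
- Above an explicit embedding dimension, the limit is almost surely a global minimizer, with objective gap $O(1/k^2)$.
- One choice of step size and penalty gives convergence from every start, and an explicit $O(1/K)$ residual bound, uniformly in $\lambda_{ex}$. With a perturbed initialization, the two conclusions above hold for this same choice.

## 2 Problem Formulation and exADMM

Let $R\in\{0,1\}^{m\times n}$ be a nonzero feedback matrix for $m$ users and $n$ items. Put $n_j=\sum_i r_{ij}$ and $N=\sum_j n_j$. The embeddings $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ have rows $u_i$ and $v_j$, and $\bar u=U^\top\mathbf 1/m$. Norms are Euclidean or Frobenius unless marked otherwise. The iALS loss is

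$$L(V,U)=\tfrac12\|R\odot(R-UV^\top)\|^2+\tfrac{\alpha_0}2\|UV^\top\|^2+\tfrac12\|\Lambda_U^{1/2}U\|^2+\tfrac12\|\Lambda_V^{1/2}V\|^2 .$$

Here $\alpha_0>0$, and $\Lambda_U,\Lambda_V$ are diagonal with positive entries $\lambda_U^{(i)},\lambda_V^{(j)}$. Overlines and underlines denote the largest and smallest entries. For $\lambda_{ex}>0$, the problem is to minimize

$$F(V,U)=g(V,U,\bar u),\qquad g(V,U,s)=L(V,U)+\tfrac{\lambda_{ex}}2\|Vs\|^2 .$$

The constraint $s=\bar u$ gives the Lagrangian $\mathcal L=g+\rho\langle w,\bar u-s\rangle$ and the augmented Lagrangian $L_\rho=\mathcal L+\frac\rho2\|\bar u-s\|^2$. A KKT point is a zero of $\nabla\mathcal L$, and its embeddings are stationary for $F$. With step size $\gamma>0$ and penalty $\rho>0$, exADMM iterates

$$\begin{aligned}
V^{k+1}&=\arg\min_V g(V,U^k,s^k),\\
U^{k+1}&=\arg\min_U\ \langle\nabla_UL(V^{k+1},U^k),U\rangle+\tfrac1{2\gamma}\|U-U^k\|^2+\tfrac\rho2\|\bar u-s^k+w^k\|^2,\\
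s^{k+1}&=\rho\big(\lambda_{ex}(V^{k+1})^\top V^{k+1}+\rho I\big)^{-1}(\bar u^{k+1}+w^k),\\
w^{k+1}&=w^k+\bar u^{k+1}-s^{k+1}.
\end{aligned}$$

The sign of $w^k$ in the $s$ step follows the derivation and proof in [19]; the pseudocode there prints the opposite sign. The *original initialization* takes a Gaussian $U^0$, $s^0=\bar u^0$, and $w^0=0$. Since $V^0$ is never used, we set $V^0=V^1$. We write $X^k=(V^k,U^k,s^k,w^k)$.

Theorem 3.1 of [19] assumes $\|V^k\|^2\le C_V$, $\|U^k\|^2\le C_U$, and $\|s^k\|^2\le C_s$ for all $k$, together with

$$\rho\ge\max\Big\{\frac{24\lambda_{ex}^2C_VC_s}{\underline\lambda_V},\ \frac12+\sqrt{\frac14+6\lambda_{ex}^2C_V^2}\Big\},\qquad \gamma\le\frac1{\sqrt m\,((1+\alpha_0)C_V+\bar\lambda_U)+1}.$$

It concludes that $L_\rho(X^k)$ converges, $X^{k+1}-X^k\to0$, and $\nabla L_\rho(X^k)\to0$.

## 3 Convergence Analysis

### 3.1 Convergence to Global Minimizers

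The following constants are available before training and do not involve $\lambda_{ex}$:

$$\kappa=\sum_j\frac{n_j}{\lambda_V^{(j)}},\qquad \ell=\frac\kappa4+\bar\lambda_U,\qquad \omega=\frac N{\underline\lambda_V}+\frac{\bar\lambda_U}{\alpha_0},\qquad d_0=\min\Big\{m,\ n,\ 1+\frac\kappa{\underline\lambda_U}\Big\}.$$

Write $F=f_0(UV^\top)+\frac12\|\Lambda_U^{1/2}U\|^2+\frac12\|\Lambda_V^{1/2}V\|^2$, where $f_0$ is an $\alpha_0$-strongly convex quadratic function of the score matrix. Set

$$\Theta=-\Lambda_U^{-1/2}\,\nabla f_0(UV^\top)\,\Lambda_V^{-1/2}.$$

A stationary point is *strictly complementary* if exactly $\operatorname{rank}V$ singular values of $\Theta$ equal $1$.

**Theorem 3.1.** *There is an absolute constant $C_0\ge50$ for which the following holds. Assume*

$$\gamma\le\frac1{2\ell},\qquad \rho\ge\min\Big\{\kappa\lambda_{ex},\ \frac{50m}\gamma\Big\}.$$

*(i) From every initialization, $X^k$ converges to a KKT point $X^*$.*

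*Assume in addition one of the following.*

- *(A) $U^0$ has a density, $s^0=\bar u^0$, $w^0=0$, and $\rho\ge C_0\max\{m/\gamma,\ \omega\lambda_{ex}\}$.*
- *(B) $(U^0,s^0,w^0)$ has a joint density.*

*Then, with probability one:*

*(ii) $\nabla^2F(V^*,U^*)\succeq0$.*

*(iii) If $\operatorname{rank}V^*<d$, which always holds when $d>d_0$, then $(V^*,U^*)$ minimizes $F$ globally, even among embeddings of any other dimension. Moreover,*

$$F(V^k,U^k)-\min F=O(k^{-2}),\qquad \|U^k(V^k)^\top-U^*(V^*)^\top\|=O(k^{-1}).$$

*Both errors decay geometrically if this limit is strictly complementary. The constants in these rates may depend on the run.*

Part (i) implies all three conclusions of the earlier theorem. Parts (ii) and (iii) describe the quality of the limit. Case (A) covers the original initialization. Case (B) is obtained by adding arbitrarily small Gaussian noise to $s^0$ and $w^0$. Our parameter ranges need not contain those of [19], whose constants are specific to one run.

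For the frequency-based weights of [19] with exponent one, we have $\underline\lambda_U\ge\lambda_{L2}\alpha_0n$ and $\underline\lambda_V\ge\lambda_{L2}\alpha_0m$. Hence

$$d_0\le1+\frac{N/(mn)}{(\alpha_0\lambda_{L2})^2}.$$

For fixed $\alpha_0$ and $\lambda_{L2}$, the sufficient dimension therefore stays bounded as $m$, $n$, and $\lambda_{ex}$ grow. It is a worst-case bound and can exceed practical dimensions when regularization is weak. Part (ii) holds for every $d$.

### 3.2 Iteration Complexity Independent of the Fairness Weight

Let $G_k=g(V^k,U^k,s^k)-\min_Vg(V,U^k,s^k)$, and define

$$\mathrm{Res}_k=G_k+\frac m\rho\|\nabla_U\mathcal L(X^k)\|^2+\rho\|\bar u^k-s^k\|^2 .$$

For $k\ge1$ we have $\nabla_s\mathcal L(X^k)=0$, so $\mathrm{Res}_k$ vanishes exactly at KKT points.

**Theorem 3.2.** *If $\gamma\le1/(2\ell)$ and $\rho\ge50m/\gamma$, then for every $\lambda_{ex}>0$ and every initialization,*

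$$\sum_{k\ge1}\mathrm{Res}_k\le164\,B_0,\qquad B_0=\tfrac12N+\tfrac12\|\Lambda_U^{1/2}U^0\|^2+\rho\|w^0\|^2+\rho\|\bar u^0-s^0\|^2 .$$

*In particular, $\min_{1\le k\le K}\mathrm{Res}_k\le164B_0/K$.*

Thus $\gamma=1/(2\ell)$ and $\rho=100m\ell$ serve an entire sweep over $\lambda_{ex}$. The proof controls the multiplier through the user step, so the curvature of the exposure term never enters. All proofs are in Appendix A.

## 4 Conclusion

With a suitable step size and penalty and sufficiently large embeddings, exADMM almost surely solves its nonconvex training problem globally. Three questions remain. We do not know whether the original initialization avoids saddles under a penalty independent of $\lambda_{ex}$. We have not computed or optimized $C_0$. Finally, the rates in Theorem 3.1 are asymptotic, and bounding the time spent near saddles would turn them into a global complexity bound.

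## Appendix A. Proofs of the Convergence Guarantees

We use the normalized quantities

$$p=\frac1\gamma,\quad\beta=\frac\rho m,\quad\mu=\frac{\lambda_{ex}}m,\quad e=\frac{\mathbf 1}{\sqrt m},\quad\sigma=\sqrt m\,s,\quad q=U^\top e-\sigma,\quad y=\frac{\rho w}{\sqrt m}.$$

Then $g=L+\frac\mu2\|V\sigma\|^2$, $\mathcal L=g+\langle y,q\rangle$, and $L_\rho=\mathcal L+\frac\beta2\|q\|^2$. The step size condition gives $\ell\le p/2$ and $\kappa\le2p$.

A superscript $+$ denotes the next iterate, and $\Delta$ denotes an increment. With $\Gamma=\nabla_UL(V^+,U)$, the last three updates are equivalent to

$$\Gamma+p\Delta U+e(y^++\beta\Delta\sigma)^\top=0,\qquad y^+=\mu(V^+)^\top V^+\sigma^+,\qquad y^+=y+\beta q^+. \tag{1}$$

Let $W_{ij}=r_{ij}+\alpha_0$ and $E=W\odot(U(V^+)^\top)-R$, so that $\Gamma=EV^++\Lambda_UU$. The Hessian $H$ of the item step has blocks

$$H_j=\sum_iW_{ij}u_iu_i^\top+\mu\sigma\sigma^\top+\lambda_V^{(j)}I .$$

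For $Z$ with rows $z_j$, put $\|Z\|_H^2=\sum_jz_j^\top H_jz_j$. The item step decreases $g$ by $G=\frac12\|\Delta V\|_H^2$. One iteration defines a real-analytic map $T$ on the states $\xi=(U,s,w)$.

With $h=\nabla_UL(V,U)^\top e$, our merit function is the polynomial

$$\Psi=g-\langle h,q\rangle+\frac1{4\beta}\|h+y\|^2+\frac\beta8\|q\|^2 .$$

Set $\Phi=\Psi$ if $\beta\ge50p$. Otherwise $\beta\ge\kappa\mu$, and we set $\Phi=L_\rho$.

### A.1 Proof of Theorem 3.1

**Part (i).** Call $V$ *small* if $(1+\alpha_0)\|V\|^2\le\kappa/4$.

**Lemma A.1.** *For all $(U,\sigma)$ and every $j$,*

$$\lambda_V^{(j)}\|v_j^+\|^2+\mu\langle v_j^+,\sigma\rangle^2\le\frac{n_j}{4(1+\alpha_0)},\qquad (v_j^+)^\top H_jv_j^+\le n_j,\qquad\sum_iE_{ij}^2\le n_j. \tag{2}$$

*In particular, $V^+$ is small. For every small $V$, the Hessian of $L(V,\cdot)$ lies between $0$ and $\ell I$, we have $\|\nabla_UL(V,U)\|^2\le pL(V,U)$, and*

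$$\|EZ+(W\odot(UZ^\top))V\|^2\le\tfrac52p\,\|Z\|_H^2\quad\text{for all }Z. \tag{3}$$

Call $X$ *admissible* if $V$ is small and, in the case $\Phi=L_\rho$, also $y=\mu V^\top V\sigma$. Every $X^k$ with $k\ge1$ is admissible.

**Lemma A.2.** *On admissible points, $\Phi$ is nonnegative and has bounded sublevel sets. There is $c>0$ such that every admissible $X$ satisfies*

$$\Phi(X)-\Phi(X^+)\ge c\|X^+-X\|^2. \tag{4}$$

*If $\Phi=\Psi$, then also*

$$G+\beta^{-1}\|\nabla_U\mathcal L(X^+)\|^2+\beta\|q^+\|^2\le160\big(\Psi(X)-\Psi(X^+)\big). \tag{5}$$

It follows that $(X^k)$ is bounded. Since $h+y=(\nabla_U\mathcal L)^\top e$ and $q=\nabla_y\mathcal L$, the difference $\Phi-\mathcal L$ is a quadratic form in $\nabla\mathcal L$ with constant coefficients. By (1) and $\nabla_Vg(V^+,U,s)=0$, on each bounded set there is a constant $C$ with

$$\|\nabla\mathcal L(X^+)\|+\|\nabla\Phi(X^+)\|\le C\|X^+-X\|. \tag{6}$$

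A bounded sequence that satisfies (4) and the bound on $\nabla\Phi$ in (6), for a polynomial $\Phi$, converges [2, Theorem 2.9]. By (6), the limit is a KKT point.

**Part (ii).** Call a KKT point a *strict saddle* if $\nabla^2F$ has a negative eigenvalue there. We use three lemmas.

**Lemma A.3.** *At a strict saddle, $DT$ has an eigenvalue of modulus greater than one.*

**Lemma A.4.** *For every $k$, the derivative of $T^k$ is invertible almost everywhere.*

**Lemma A.5.** *Under (A), there are linear coordinates $\xi=(\xi_1,\xi_2)\in\mathbb R^{md}\times\mathbb R^{2d}$ and a closed set $\mathcal S$ with $T(\mathcal S)\subseteq\mathcal S$ such that the initial states form the subspace $\{\xi_2=0\}\subseteq\mathcal S$. Let $\mathcal G$ be the compact family of graphs of linear maps $\mathbb R^{md}\to\mathbb R^{2d}$ of operator norm at most one. At each point of $\mathcal S$:*

*(a) $DT$ maps every member of $\mathcal G$ onto a member of $\mathcal G$;*

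*(b) no left eigenvector of $DT$ with eigenvalue of modulus greater than one annihilates a member of $\mathcal G$.*

Fix a strict saddle $\xi^*$. In case (A), only saddles in $\mathcal S$ can be limits, so we take $\xi^*\in\mathcal S$. Let $E_u$ and $E_c$ be the real invariant subspaces of $DT(\xi^*)$ for eigenvalues of modulus $>1$ and $\le1$, respectively. By Lemma A.3, $E_u\ne0$.

Choose $1<a<b$ and norms $|\cdot|$ on these subspaces such that $DT(\xi^*)$ expands $E_u$ by at least $b$ and has norm at most $a$ on $E_c$. Use their sum as the norm on the whole space. For $\theta>0$, put

$$\mathcal C_\theta=\{z:\ |z_u|\le\theta|z_c|\}.$$

In case (B), take $\theta=1$. In case (A), no member of $\mathcal G$ lies in $E_c$, because the left eigenvectors in Lemma A.5(b) annihilate $E_c$. By compactness, we can choose $\theta$ so that no member of $\mathcal G$ lies in $\mathcal C_\theta$.

Take a closed ball around $\xi^*$ on which $T-DT(\xi^*)$ is $\delta$-Lipschitz, where

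$$b':=b-\delta(1+1/\theta)>a+\delta(1+\theta).$$

Let $\Omega$ be the closed set of states whose forward orbits stay in this ball. Suppose two points of $\Omega$ have difference $z\notin\mathcal C_\theta$. Then the difference $z^+$ of their images satisfies

$$|z_u^+|\ge b'|z_u|,\qquad\theta|z_c^+|\le\big(a+\delta(1+\theta)\big)|z_u|.$$

Hence $z^+\notin\mathcal C_\theta$, and repeating the argument gives unbounded growth inside the ball. This is impossible, so $\Omega-\Omega\subseteq\mathcal C_\theta$.

Suppose that, for some $k$, the initial states mapped into $\Omega$ by $T^k$ have positive measure in the space of initial states. Choose a Lebesgue density point of this set. In case (B), Lemma A.4 lets us choose one where $DT^k$ is invertible. At a density point, every direction is a limit of secant directions within the set. Therefore $DT^k$ maps the whole space of initial directions into the closed cone $\mathcal C_\theta$.

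In case (B), this image is the whole state space. In case (A), it belongs to $\mathcal G$ by Lemma A.5(a). Both are contradictions, so the set is null.

The interiors of countably many such balls cover all the saddles under consideration. An orbit converging to one of these saddles eventually enters one of the corresponding sets $\Omega$. This event has probability zero.

**Part (iii).** We use the following description of the landscape.

**Lemma A.6.** *Every stationary point of $F$ has $\operatorname{rank}V\le d_0$. If $(V^*,U^*)$ is stationary, $\nabla^2F(V^*,U^*)\succeq0$, and $\operatorname{rank}V^*<d$, then it is a global minimizer over all embedding dimensions. Near it,*

$$\|UV^\top-U^*(V^*)^\top\|^2\le\tfrac2{\alpha_0}(F-F^*),\qquad(F-F^*)^{3/4}\le C\|\nabla F\|,$$

*where $F^*=\min F$. Under strict complementarity, $3/4$ can be replaced by $1/2$.*

Together with (ii), this proves global optimality. For the rates, put $D_k=\|X^k-X^{k-1}\|$ and $\phi_k=\Phi(X^k)-F^*$. Then $\phi_k\downarrow0$ for $k\ge1$.

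By (1), $\mathcal L(X^k)=F(V^k,U^k)-\frac\mu2\|V^kq^k\|^2$. Also, $\nabla F(V^k,U^k)$ differs from $\nabla_{(V,U)}\mathcal L(X^k)$ by $O(\|q^k\|)$. Thus (6) gives

$$\Phi(X^k)=F(V^k,U^k)+O(D_k^2),\qquad\|\nabla F(V^k,U^k)\|=O(D_k).$$

Lemma A.6 now yields $\phi_k=O(D_k^{4/3})$. By (4), for large $k$,

$$\phi_k^{3/2}\le C'(\phi_{k-1}-\phi_k).$$

If some $\phi_k$ is zero, the sequence is eventually constant by (4). Otherwise, $\phi_k^{-1/2}-\phi_{k-1}^{-1/2}$ is at least $1/(2^{5/2}C')$ when $\phi_{k-1}\le2\phi_k$, and at least $(\sqrt2-1)\phi_1^{-1/2}$ when $\phi_{k-1}>2\phi_k$. Hence $\phi_k=O(k^{-2})$.

Since $cD_k^2\le\phi_{k-1}$, the same rate holds for $F(V^k,U^k)-F^*$. Lemma A.6 then gives the rate for the scores. Under strict complementarity the recurrence becomes $\phi_k\le C'(\phi_{k-1}-\phi_k)$, which gives geometric decay. ∎

### A.2 Proof of Theorem 3.2

Here $\Phi=\Psi$, and $X^0$ is admissible because $V^0=V^1$. Summing (5) over $k\ge0$ gives $\sum_{k\ge1}\mathrm{Res}_k\le160\Psi(X^0)$. At $X^0$, Young's inequality and $\|h\|^2\le pL$ give

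$$\Psi\le g+\frac{\|h\|^2}\beta+\frac{\|y\|^2}{2\beta}+\frac{5\beta}8\|q\|^2\le1.02\,g+\rho\|w^0\|^2+\rho\|\bar u^0-s^0\|^2 .$$

Finally, $g(V^1,U^0,s^0)\le g(0,U^0,s^0)=\frac12N+\frac12\|\Lambda_U^{1/2}U^0\|^2$. ∎

### A.3 Proof of Lemma A.1

Fix $j$ and put $t_i=\langle u_i,v_j^+\rangle$. Multiplying $H_jv_j^+=\sum_ir_{ij}u_i$ by $v_j^+$ gives

$$0\le\lambda_V^{(j)}\|v_j^+\|^2+\mu\langle v_j^+,\sigma\rangle^2=\sum_i(r_{ij}t_i-W_{ij}t_i^2)\le\frac{n_j}{4(1+\alpha_0)}.$$

In particular, $\sum_ir_{ij}t_i^2\le\sum_ir_{ij}t_i$. Since $2t_i\le1+t_i^2$, we obtain $(v_j^+)^\top H_jv_j^+=\sum_ir_{ij}t_i\le n_j$. Moreover,

$$\sum_i\frac{E_{ij}^2}{W_{ij}}=\sum_i(W_{ij}t_i^2-2r_{ij}t_i)+\frac{n_j}{1+\alpha_0}\le\frac{n_j}{1+\alpha_0}.$$

As $W_{ij}\le1+\alpha_0$, this proves (2).

For small $V$, the Hessian block of user $i$ is $\sum_jW_{ij}v_jv_j^\top+\lambda_U^{(i)}I\preceq\ell I$. Since $L\ge0$, it follows that $\|\nabla_UL\|^2\le2\ell L\le pL$. Finally, (2) and the Cauchy–Schwarz inequality give

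$$\|EZ\|^2\le\kappa\|\Lambda_V^{1/2}Z\|^2,\qquad\|(W\odot(UZ^\top))V\|^2\le\frac\kappa4\sum_{i,j}W_{ij}\langle u_i,z_j\rangle^2 .$$

The left side of (3) is therefore at most $\frac54\kappa\|Z\|_H^2$, and $\kappa\le2p$. ∎

### A.4 Proof of Lemma A.2

Write $a=\Delta U^\top e$ and $b=\Delta\sigma$, so that $a-b=q^+-q$.

**The case $\Phi=\Psi$.** We have $|\langle h,q\rangle|\le4\|h\|^2/\beta+\beta\|q\|^2/16$, $\|h\|^2\le pL$, and $\beta\ge50p$. Therefore

$$\Psi\ge\frac9{10}g+\frac{\|h+y\|^2}{4\beta}+\frac\beta{16}\|q\|^2 .$$

Since $L$ is coercive, this proves nonnegativity and boundedness of the sublevel sets.

Put $\hat h=\Gamma^\top e$ and $\zeta=-(\hat h+y^+)/\beta$. By (1),

$$\zeta=b+\frac p\beta a,\qquad\Big(1+\frac p\beta\Big)a=\zeta+q^+-q. \tag{7}$$

We bound the change in $g$ one step at a time.

- The item step changes $g$ by $-G$.
- The user step changes it by at most $\langle\Gamma,\Delta U\rangle+\frac p4\|\Delta U\|^2$. By (1), $\langle\Gamma,\Delta U\rangle=-p\|\Delta U\|^2+p\|a\|^2+\langle\hat h,a\rangle$.
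- By convexity, the $\sigma$ step changes it by at most $\langle y^+,b\rangle=-\langle\hat h,b\rangle-\beta\|\zeta\|^2+p\langle\zeta,a\rangle$.

Adding these gives

$$g^+-g\le-G-\tfrac34p\|\Delta U\|^2+\langle\hat h,q^+-q\rangle-\beta\|\zeta\|^2+p\langle a,a+\zeta\rangle .$$

Let $\delta_1=\hat h-h$ and $\delta_2=h^+-\hat h$. Since $\Gamma-\nabla_UL(V,U)=E\Delta V+(W\odot(U\Delta V^\top))V$, Lemma A.1 gives

$$\|\delta_1\|^2\le5pG,\qquad\|\delta_2\|\le\tfrac p2\|\Delta U\|.$$

We also have $h+y=-\beta(\zeta+q^+)-\delta_1$ and $h^++y^+=-\beta\zeta+\delta_2$. Substituting these into $\Psi$ and discarding the term $-\|\delta_1\|^2/(4\beta)$, we get

$$\begin{aligned}
\Psi^+-\Psi\le{}&-G-\tfrac34p\|\Delta U\|^2-\beta Q+p\langle a,a+\zeta\rangle\\
&-\big\langle\delta_1,\ q+\tfrac12(\zeta+q^+)\big\rangle-\big\langle\delta_2,\ q^++\tfrac12\zeta\big\rangle+\frac{\|\delta_2\|^2}{4\beta},
\end{aligned} \tag{8}$$

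where

$$Q=\tfrac12\|\zeta\|^2+\tfrac18\|q^++2\zeta\|^2+\tfrac18\|q\|^2 .$$

For real $c_1,c_2,c_3$, the Cauchy–Schwarz inequality gives $\|c_1\zeta+c_2(q^++2\zeta)+c_3q\|^2\le(2c_1^2+8c_2^2+8c_3^2)Q$. Together with (7), this yields

$$\|\zeta\|^2\le2Q,\quad\|q^+\|^2\le16Q,\quad\|a\|^2\le18Q,$$

$$\|q+\tfrac12(\zeta+q^+)\|^2\le\tfrac{21}2Q,\quad\|q^++\tfrac12\zeta\|^2\le\tfrac{25}2Q .$$

By Young's inequality, the last four terms of (8) are at most, respectively,

$$24pQ,\qquad\tfrac56G+\tfrac{63}4pQ,\qquad\tfrac p4\|\Delta U\|^2+\tfrac{25}8pQ,\qquad\tfrac p{800}\|\Delta U\|^2 .$$

The coefficients of $Q$ sum to $42.875p\le7\beta/8$. Hence

$$\Psi-\Psi^+\ge\tfrac16G+\tfrac p3\|\Delta U\|^2+\tfrac\beta8Q. \tag{9}$$

This implies (4), because $G\ge\frac12\underline\lambda_V\|\Delta V\|^2$ and $Q$ controls both $b$ and $\Delta y=\beta q^+$.

Next, (1) and (7) give

$$\nabla_U\mathcal L(X^+)=\big(\nabla_UL(V^+,U^+)-\Gamma\big)-p(I-ee^\top)\Delta U-\beta e\zeta^\top .$$

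Its norm is at most $\frac32p\|\Delta U\|+\beta\|\zeta\|$. The left side of (5) is therefore at most $G+p\|\Delta U\|^2+20\beta Q$, and (9) proves (5).

**The case $\Phi=L_\rho$.** At an admissible point, $\mu\|V\|^2\le\beta/4$, so

$$L_\rho=L+\tfrac\mu2\|V(\sigma+q)\|^2-\tfrac\mu2\|Vq\|^2+\tfrac\beta2\|q\|^2\ge L+\tfrac38\beta\|q\|^2 .$$

On a sublevel set this bounds $V$, $U$, and $\sigma$, and hence $y$.

Put $J=G+\frac\mu2\|V^+b\|^2$. The item and $\sigma$ steps are exact quadratic minimizations, and together they decrease $L_\rho$ by $J+\frac\beta2\|b\|^2$. The user step is a proximal gradient step with a convex penalty, so it decreases $L_\rho$ by at least $(p-\ell/2)\|\Delta U\|^2$. The dual step increases $L_\rho$ by $\|\Delta y\|^2/\beta$, where

$$\Delta y=\mu\big[(V^+)^\top V^+b+\Delta V^\top V^+\sigma+V^\top\Delta V\sigma\big].$$

By the Cauchy–Schwarz inequality and (2),

$$\|\Delta y\|^2\le\mu\Big(\|V^+\|^2+\mu\sum_j\frac{\langle v_j^+,\sigma\rangle^2}{\lambda_V^{(j)}}+\|V\|^2\Big)\,2J\le\frac{\mu\kappa J}{1+\alpha_0}\le\frac{\beta J}{1+\alpha_0}.$$

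The net decrease is at least $\frac{\alpha_0}{1+\alpha_0}J+\frac34p\|\Delta U\|^2+\frac\beta2\|b\|^2$. Since $J$ controls $\Delta V$ and $\Delta y$, (4) follows. ∎

### A.5 Proof of Lemma A.3

Let $(\dot V,\dot U)$ be a direction of negative curvature of $F$ at the strict saddle $X^*$. Define a smooth curve $X^0(\tau)$ as follows. Take $U=U^*+\tau\dot U$, $s=\bar u$, and $V=V^+(U,s)$. Take $y=-h$ if $\Phi=\Psi$, and $y=\mu V^\top V\sigma$ otherwise. The curve is admissible, passes through $X^*$ at $\tau=0$, and satisfies

$$\Phi(X^0(\tau))=\min_VF(V,U^*+\tau\dot U)\le F(V^*+\tau\dot V,\,U^*+\tau\dot U),$$

with equality at $\tau=0$.

Let $\dot X^k$ be the derivative at $\tau=0$ of the $k$-th iterate of this curve. Put $P=\nabla^2\Phi(X^*)$ and $P_k=\langle\dot X^k,P\dot X^k\rangle$. Since $\nabla\Phi(X^*)=0$, the last display gives $P_0<0$. Expanding (4) and (6) at $\tau=0$, for each fixed $k$, gives

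$$P_k-P_{k+1}\ge2c\|\dot X^{k+1}-\dot X^k\|^2,\qquad\|P\dot X^{k+1}\|\le C\|\dot X^{k+1}-\dot X^k\|.$$

Here $C$ is the constant of (6) on the unit ball around $X^*$, so it does not depend on $k$.

Diagonalizing $P$ shows that $|\langle z,Pz\rangle|\le C''\|Pz\|^2$ for all $z$ and some $C''$. Hence $P_k-P_{k+1}\ge c'|P_{k+1}|$ for some $c'>0$. All $P_k$ are therefore negative, and $|P_{k+1}|\ge(1+c')|P_k|$.

For $k\ge1$, $\dot X^k$ is a fixed linear function of $DT(\xi^*)^{k-1}\dot\xi^0$. If the spectral radius of $DT(\xi^*)$ were at most one, $\dot X^k$ would grow at most polynomially. This contradicts the geometric growth of $|P_k|$. ∎

### A.6 Proof of Lemma A.4

Define $t=(U^+)^\top e+y/\beta$. Equation (1) gives

$$t=\sigma+\frac{pq+(p/\beta)y-\Gamma^\top e}{p+\beta},\qquad\sigma^+=t-\frac{y^+}\beta=\Big(I+\frac\mu\beta(V^+)^\top V^+\Big)^{-1}t. \tag{10}$$

For fixed $(U,\sigma)$, we can thus give $\sigma^+$ any value by choosing $y$.

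Dots now denote differentials. By (1), a vector in $\ker DT$ has $\dot y=0$ and solves the following square linear system in $(\dot U,\dot\sigma)$:

$$p\dot U-\dot\Gamma+\beta e\dot\sigma^\top=0,\qquad\big((\dot V^+)^\top V^++(V^+)^\top\dot V^+\big)\sigma^+=0. \tag{11}$$

Let $\mathcal N=pI-\Lambda_U+R\Lambda_V^{-1}R^\top\succ0$, $z=\mathcal N^{-1}e$, and $v=\Lambda_V^{-1}R^\top z$. If $v=0$, then $z=(pI-\Lambda_U)^{-1}e$ has positive entries and $R^\top z=0$. This is impossible because $R$ is nonnegative and nonzero. So $v\ne0$.

Fix a unit vector $\nu\in\mathbb R^d$. Take $U=\tau z\nu^\top$ and $\sigma=0$, and choose $y$ so that $\sigma^+=\nu$. At $(U,\sigma)=0$ we have $V^+=0$, $\dot V^+=\Lambda_V^{-1}R^\top\dot U$, and $p\dot U-\dot\Gamma=\mathcal N\dot U$. In particular, $V^+/\tau\to v\nu^\top$ as $\tau\to0$.

Divide the second equation of (11) by $\tau$ and let $\tau\to0$. The limiting system is equivalent to

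$$\dot U=-\beta z\dot\sigma^\top,\qquad\|v\|^2(I+\nu\nu^\top)\dot\sigma=0,$$

which has only the zero solution. Hence $DT$ is invertible at these states for small $\tau\ne0$.

The analytic function $\det DT$ is therefore nonzero almost everywhere. Outside its zero set, $T$ is a local diffeomorphism, so preimages of null sets under $T$ are null. The chain rule completes the proof. ∎

### A.7 Proof of Lemma A.5

Put $\varepsilon=C_0^{-1/2}$. Condition (A) says that $p\le\varepsilon^2\beta$ and $\mu\omega\le\varepsilon^2\beta$. Note also that $\kappa\le N/\underline\lambda_V\le\omega$.

**The invariant set.** Let $y_{\max}=\sqrt{\mu\kappa N}$ and

$$\mathcal S=\{\xi:\ \|y\|\le y_{\max},\ \ \|q\|\le2y_{\max}/\beta\}.$$

At a state in $\mathcal S$, define the norm $\|z\|_\diamond=\max_j(\mu z^\top H_j^{-1}z)^{1/2}$ on $\mathbb R^d$. Each $H_j$ dominates $\mu\sigma\sigma^\top$, $\underline\lambda_VI$, and $\alpha_0U^\top U$. Hence

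$$\|\sigma\|_\diamond\le1,\qquad\|z\|_\diamond\le\sqrt{\mu/\underline\lambda_V}\,\|z\|,\qquad\|U^\top x\|_\diamond\le\sqrt{\mu/\alpha_0}\,\|x\|.$$

It follows that $\|y\|_\diamond\le\mu\omega\le\varepsilon^2\beta$ and $\|q\|_\diamond\le2\varepsilon^2$. Using $\|V^+\|\le\sqrt\kappa/2$, $\|E\|\le\sqrt N$, $\kappa\le2p$, and $\bar\lambda_U\le p$, we also get

$$\|\Gamma^\top e\|_\diamond\le\tfrac12\sqrt{\mu\kappa N/\underline\lambda_V}+\bar\lambda_U\sqrt{\mu/\alpha_0}\le2\sqrt{\mu\omega p}\le2\varepsilon^2\beta .$$

By (10), $\|t\|_\diamond\le1+5\varepsilon^2\le2$. Then (2) gives $\mu\|V^+t\|^2\le4N$. Since

$$V^+\sigma^+=\Big(I+\frac\mu\beta V^+(V^+)^\top\Big)^{-1}V^+t,$$

we obtain $\|y^+\|\le\mu\|V^+\|\,\|V^+t\|\le y_{\max}$. As $\beta q^+=y^+-y$, the next state lies in $\mathcal S$. Moreover, $\|\sigma^+\|_\diamond\le1+6\varepsilon^2\le2$.

**The derivative on $\mathcal S$.** Define the linear maps

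$$\mathcal AZ=EZ+(W\odot(UZ^\top))V^+,\qquad\mathcal B_zZ=\mu\big(Z^\top V^+z+(V^+)^\top Zz\big).$$

By (3), $\|\mathcal AZ\|\le\sqrt{5p/2}\,\|Z\|_H$. For $z\in\{\sigma,\sigma^+\}$, the bound $\|z\|_\diamond\le2$ gives $\mu\langle v_j^+,z\rangle^2\le4n_j$ and $\mu\|Zz\|^2\le4\|Z\|_H^2$. Therefore

$$\|\mathcal B_zZ\|\le3\sqrt{\mu\kappa}\,\|Z\|_H\le3\varepsilon\sqrt\beta\,\|Z\|_H .$$

Let $\mathcal M$ be the Hessian of $L(V^+,\cdot)$. Differentiating the item step, $\Gamma$, and $y^+$ gives

$$H\dot V^+=-\mathcal A^\top\dot U-\mathcal B_\sigma^\top\dot\sigma,\qquad\dot\Gamma=\mathcal M\dot U+\mathcal A\dot V^+, \tag{12}$$

$$\Big(I+\frac\mu\beta(V^+)^\top V^+\Big)\dot y^+=\mathcal B_{\sigma^+}\dot V^++\mu(V^+)^\top V^+\dot t. \tag{13}$$

The symmetric operator $\mathcal K=(\mathcal M-\mathcal AH^{-1}\mathcal A^\top)/p$ satisfies $-\frac52I\preceq\mathcal K\preceq\frac12I$.

Put $\Pi=I-ee^\top$ and use the coordinates

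$$\xi_1=\big(\sqrt p\,\Pi U,\ \sqrt\beta\,\sigma\big),\qquad\xi_2=\big(\tfrac14\sqrt\beta\,q,\ y/\sqrt\beta\big).$$

The initial states in (A) are exactly those with $\xi_2=0$.

Take a tangent vector of unit length in these coordinates, and write $\hat U=\sqrt p\,\Pi\dot U$. All implied constants below are absolute. From $U=\Pi U+e(\sigma+q)^\top$ we get $\sqrt p\,\dot U=\hat U+O(\varepsilon)$. Equation (12) then gives

$$\|\dot V^+\|_H=O(1),\qquad\dot\Gamma/\sqrt p=\mathcal K\hat U+O(\varepsilon).$$

Next, (10) gives $\sqrt\beta\,\dot t=\sqrt\beta\,\dot\sigma+O(\varepsilon)$, and (13) gives $\dot y^+/\sqrt\beta=O(\varepsilon)$. Using (1) and (10) once more,

$$\begin{aligned}
\sqrt p\,\Pi\dot U^+&=(I-\Pi\mathcal K\Pi)\hat U+O(\varepsilon), &\sqrt\beta\,\dot\sigma^+&=\sqrt\beta\,\dot\sigma+O(\varepsilon),\\
\tfrac14\sqrt\beta\,\dot q^+&=-\tfrac14\dot y/\sqrt\beta+O(\varepsilon), &\dot y^+/\sqrt\beta&=O(\varepsilon).
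\end{aligned}$$

Thus $DT=\operatorname{diag}(J_1,J_2)+O(\varepsilon)$ in operator norm, where $J_1\succeq\frac12I$ and $\|J_2\|_{\rm op}\le\frac14$. Fix $C_0\ge50$ large enough that the error is at most $1/20$.

If $\|\dot\xi_2\|\le\|\dot\xi_1\|$, then

$$\|\dot\xi_1^+\|\ge0.4\|\dot\xi_1\|,\qquad\|\dot\xi_2^+\|\le0.35\|\dot\xi_1\|.$$

So the image of a member of $\mathcal G$ has dimension $md$ and is again in $\mathcal G$. This proves (a).

A possibly complex left eigenvector $(\pi_1,\pi_2)$ with eigenvalue of modulus greater than one satisfies

$$\|\pi_2\|\le\tfrac14\|\pi_2\|+\tfrac1{20}(\|\pi_1\|+\|\pi_2\|).$$

Hence $\|\pi_2\|<\|\pi_1\|$, and $\pi_1+K^\top\pi_2\ne0$ whenever $\|K\|_{\rm op}\le1$. This proves (b). ∎

### A.8 Proof of Lemma A.6

Let $A=\Lambda_U^{1/2}U$, $B=\Lambda_V^{1/2}V$, $Y=\binom AB$, and $M=YY^\top$. Then $F=f(M)$ for a convex quadratic $f$ on symmetric matrices, with

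$$S:=\nabla f(M)=\frac12\begin{pmatrix}I&-\Theta\\-\Theta^\top&I\end{pmatrix},\qquad\nabla_YF=2SY .$$

**The rank bound.** At a stationary point, $\Theta B=A$ and $\Theta^\top A=B$. Hence $A$, $B$, and $Y$ have a common rank $r\le\min\{m,n\}$, and $\Theta$ is an isometry on the range of $B$.

Stationarity also gives $V=V^+(U,\bar u)$, so (2) applies. We have $\nabla f_0(UV^\top)=E+\mu ee^\top UV^\top$, and the second term has rank at most one. Therefore $\Lambda_U^{-1/2}E\Lambda_V^{-1/2}$ is an isometry on a subspace of dimension at least $r-1$. It follows that

$$r-1\le\|\Lambda_U^{-1/2}E\Lambda_V^{-1/2}\|^2\le\kappa/\underline\lambda_U .$$

**Global optimality.** This step is the argument of [3, 10]. Since $r<d$, there is a unit vector $\nu$ with $Y^*\nu=0$. For any $z$,

$$F(Y^*+\tau z\nu^\top)=f(M^*+\tau^2zz^\top).$$

The second-order condition thus gives $S^*\succeq0$. Because $S^*M^*=0$, every $Y$ with any number of columns satisfies

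$$\eta:=F(Y)-F(Y^*)\ge\langle S^*,YY^\top\rangle+\tfrac{\alpha_0}2\|UV^\top-U^*(V^*)^\top\|^2\ge0. \tag{14}$$

This proves global optimality and the bound on the scores.

**The gradient inequality.** Let $Y$ be near $Y^*$. By (14) and $\|S^*Y\|^2\le\|S^*\|_{\rm op}\langle S^*,YY^\top\rangle$, each of

$$A-\Theta^*B,\qquad B-(\Theta^*)^\top A,\qquad AB^\top-A^*(B^*)^\top$$

is $O(\eta^{1/2})$. Hence $AA^\top=\Theta^*BA^\top+O(\eta^{1/2})=A^*(A^*)^\top+O(\eta^{1/2})$, and likewise for $BB^\top$. So $M-M^*$ and $S-S^*$ are $O(\eta^{1/2})$.

Choose an orthonormal basis in which $M^*=\operatorname{diag}(\Sigma,0)$ with $\Sigma\succ0$ of size $r$, and partition $M$ accordingly. Multiplying $Y$ on the right by an orthogonal matrix changes neither $M$ nor $\|SY\|$. We may therefore assume $Y=[Y_1,Y_2]$, where the first $r$ rows of $Y$ are $[M_{11}^{1/2},\,0]$. Then $Y_1=M\binom I0M_{11}^{-1/2}$ is a smooth function of $M$ near $M^*$, so

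$$\Xi:=Y_1-\binom{\Sigma^{1/2}}0=O(\eta^{1/2}),\qquad\|Y_2\|^2\le\operatorname{tr}M_{22}=O(\eta^{1/2}).$$

We have $M-M^*=Y_1\Xi^\top+\Xi Y_1^\top-\Xi\Xi^\top+Y_2Y_2^\top$. Convexity of $f$ and $S^*\succeq0$ give

$$\eta\le\langle S,M-M^*\rangle\le\big\langle SY,[2\Xi,Y_2]\big\rangle+\|S-S^*\|\,\|\Xi\|^2\le O(\eta^{1/4})\|SY\|+O(\eta^{3/2}).$$

For small $\eta$, the last term can be absorbed into the left side. Thus $\eta^{3/4}=O(\|\nabla F\|)$.

Under strict complementarity, $\ker S^*$ has dimension $r$, so $S^*=\operatorname{diag}(0,S_{22})$ with $S_{22}\succ0$. Then (14) gives $\operatorname{tr}M_{22}=O(\eta)$, and the same computation yields $\eta^{1/2}=O(\|\nabla F\|)$. ∎
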